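# Bounds on trade-offs and the order of the stability radius in vector combinatorial problems with Gaussian coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the linear 0-1 programming problem with $n$ variables and a fixed number $k\ge2$ of criteria, where bounds on trade-offs are given by a nonnegative matrix $B$. Podkopaev expressed its stability radius as a minimax over pairs of feasible solutions, with $B$ unperturbed. We estimate this radius, and allow $B$ to be perturbed too, when the criterion coefficients are independent standard normal variables. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $B$ normalized to unit row sums, and let $\Lambda=\prod_{i\ge2}(1+n\sigma_i)^2$. For every feasible set, at any fixed confidence level, the solution set withstands simultaneous perturbations of order $1/(n\Lambda)$ in the coefficients and of order $(\sigma_k+1/n)/\Lambda$ in the normalized matrix. For every $B$ there is a feasible set on which both orders are attained up to a power of $\ln n$.

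**Keywords:** multiple objective optimization, combinatorial optimization, bounds on trade-offs, stability radius, probabilistic analysis

## 1 Introduction

The data of a decision problem are seldom exact, and a computed set of efficient solutions is useful only if small errors leave it intact. The stability radius measures how large these errors may be. Formulas and bounds for it are known for scalar problems (see Sotskov, Leontiev and Gordeev [14]) and for multiple objective ones (see Emelichev and Podkopaev [6], Emelichev and Nikulin [5]).

Podkopaev [12] brought preferences into this theory. His main theorem, formula (3) below, gives the stability radius of the set of solutions selected by bounds on trade-offs. The formula is exact, but it leaves two questions open. First, as a minimax over possibly exponentially many pairs of solutions, it does not show how large the radius is or how it varies with the bounds. Second, it treats the bounds as exact, although they are elicited from a person.

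The radius can vanish for particular data, so we study its size for random data. For one criterion this was done by Beier and Vöcking [1] and by Friedlander [7], who bounded the radius from below by the reciprocal of a Gaussian width. For several criteria the probabilistic literature deals mainly with the expected number of Pareto optima. After the work of Röglin and Teng [13], Moitra and O'Donnell [10] proved the bound $O(n^{2k-2})$; see also Brunsch and Röglin [3], and Goyal and Rademacher [8] for lower bounds. These papers allow more general distributions than we do, but none of them involves bounds on trade-offs.

We answer both questions for a fixed number of criteria and independent standard normal coefficients. Theorem 1 gives an explicit guarantee in terms of the singular values of the normalized trade-off matrix. It holds for every feasible set, covers simultaneous perturbations of data and preferences, and preserves the whole solution set, whereas (3) only excludes new solutions. Theorem 2 shows that, for every trade-off matrix, both tolerances are best possible over all feasible sets up to logarithmic factors.

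The proofs borrow several ideas. Shifting the coefficients in favor of one solution appears in [12] and in Ta-Shma's proof of the isolation lemma [15]. Its Gaussian form and the center $z$ used below are taken from [7]. Lemma 2 adapts Minty's parametrization of monotone relations [9]. Section 4 uses subset sums of variables with small reduced costs, following Dyer and Frieze [4].

## 2 The problem statement

Consider the problem

$$Cx\to\max_{x\in X},\tag{1}$$

where $X\subseteq\{0,1\}^n$, $|X|>1$, $C\in\mathbf R^{k\times n}$ and $k\ge2$. Upper bounds $\alpha_{ij}$ on trade-offs are recorded in the matrix $B=[\beta_{ij}]$, where $\beta_{ii}=1$ and $\beta_{ij}=1/\alpha_{ij}$ (zero if there is no bound). Under the conditions given in [11], the efficient solutions of

$$BCx\to\max_{x\in X}\tag{2}$$

are efficient in (1) and respect the bounds. We assume only that $B$ belongs to the set $\Theta$ of nonnegative $k\times k$ matrices with unit diagonal. For any real $k\times k$ matrix $B$ put

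$$\pi_B(x,C)=\{x'\in X:\ BCx'\ge BCx,\ BCx'\ne BCx\},\qquad P_B(C)=\{x\in X:\ \pi_B(x,C)=\emptyset\}.$$

The elements of $P_B(C)$ are called $B$-efficient.

Subscripts of matrices denote rows and superscripts denote columns. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\mathbf 1$ for the all-ones vector in $\mathbf R^k$. *Constants depend only on $k$.* The notation $F\lesssim G$ means $F\le cG$ for a constant $c$, and $F\asymp G$ means that both $F\lesssim G$ and $G\lesssim F$.

Let $A$ be the matrix with rows $A_i=B_i/\|B_i\|_1$, so that $P_A(C)=P_B(C)$. Let $\sigma_1\ge\dots\ge\sigma_k$ be its singular values. Define

$$\Lambda_B(t)=\prod_{i=2}^k(1+t\sigma_i)^2,\qquad f(y)=\min_i A_iy .$$

The function $f$ is positively homogeneous, superadditive and 1-Lipschitz, and $f(y+t\mathbf 1)=f(y)+t$.

Let $z$ be the orthogonal projection of $(\frac12,\dots,\frac12)$ onto the affine hull of $X$. All points of $X$ lie at the same distance $R\in[\frac12,\frac12\sqrt n]$ from $z$. The *width* of $X$ is

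$$\omega=\mathbf E\max_{x\in X}|g\cdot(x-z)|,$$

where $g$ is a standard normal vector in $\mathbf R^n$. Then $R\sqrt{2/\pi}\le\omega\le n$.

In all probabilistic statements, **the entries of $C$ are independent standard normal variables**.

## 3 The stability radius

**Definition 1** *The stability radius $\rho_B(C)$ is the supremum of those $\varepsilon\ge0$ for which $P_B(C+D)\subseteq P_B(C)$ whenever $\|D\|_\infty<\varepsilon$.*

Theorem 1 of [12] states that, if $P_B(C)\neq X$, then

$$\rho_B(C)=\min_{x\in X\setminus P_B(C)}\ \max_{x'\in\pi_B(x,C)}\frac{f(C(x'-x))}{\|x'-x\|_1}.\tag{3}$$

We study a stronger property.

**Definition 2** *Problem (2) is $(\varepsilon,\eta)$-stable if $P_{A+\Delta}(C+D)=P_B(C)$ whenever $\|D\|_\infty\le\varepsilon$ and $\|\Delta\|_\infty\le\eta$.*

This property implies $\rho_B(C)\ge\varepsilon$. Since $\|B_i\|_1\ge1$, it also covers all perturbations of the entries of $B$ by at most $\eta$.

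**Theorem 1.** *For all $X$, all $B\in\Theta$ and all $\varepsilon,\eta\ge0$,*

$$\mathbf P\{\text{problem (2) is not }(\varepsilon,\eta)\text{-stable}\}\ \lesssim\ \Lambda_B(\omega)\Big(\omega\varepsilon+\frac{\eta}{\sigma_k+1/\omega}\Big).\tag{4}$$

*In particular, $\mathbf P\{\rho_B(C)<\varepsilon\}\lesssim\varepsilon\,\omega\,\Lambda_B(\omega)$.*

The right-hand side of (4) increases with $\omega$, so $\omega$ may be replaced by $n$. For $B$ of rank one we have $\Lambda_B=1$, which gives the scalar order $1/\omega$ of [7].

We begin the proof by choosing coordinates adapted to $B$. Put $d=k-1$.

**Lemma 1.** *There are an orthonormal basis $u_0,\dots,u_d$ of $\mathbf R^k$ with $u_0\ge0$, and numbers $\sqrt k\ge\theta_1\ge\dots\ge\theta_d\ge0$ with $\theta_j\asymp\sigma_{j+1}$, which have the following property. Write*

$$y_j=u_j\cdot y,\qquad y^\perp=y-y_0u_0,\qquad |y|_\theta=\Big(\sum_{j=1}^d\theta_j^2y_j^2\Big)^{1/2}.$$

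*Then, with $\kappa_i=A_iu_0\in[k^{-2},1]$,*

$$A_iy=\kappa_iy_0+A_iy^\perp,\qquad\sum_iA_iy^\perp=0,\qquad|Ay^\perp|=|y|_\theta.\tag{5}$$

**Proof.** Let $u_0$ be the unit vector in the direction of the mean row of $A$. That row has norm at most 1, and all rows are nonnegative. Hence $1\ge\kappa_i\ge|A_i|^2/k\ge k^{-2}$.

Let $\theta_j$ and $u_j$, $j\ge1$, be the singular values and right singular vectors of $A$ restricted to $u_0^\perp$. Then (5) holds and $\theta_1\le\sqrt k$. Summing (5) over $i$ gives $|y_0|\lesssim|Ay|$, and therefore $|Ay|^2\asymp ky_0^2+|y|_\theta^2$. The minimax principle yields $\theta_j\asymp\sigma_{j+1}$. □

From now on, subscripts of vectors in the criterion space refer to this basis. In this section put

$$\vartheta_j=\theta_j+1/\omega,\qquad\Lambda=\Lambda_B(\omega),\qquad\lambda_0=\min\{\vartheta_d,\ 1/(2k^2)\},$$

and define $|y|_\vartheta$ in the same way as $|y|_\theta$. Note that

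$$\vartheta_j\lesssim1,\qquad\Lambda\asymp\prod_j(\omega\vartheta_j)^2,\qquad\lambda_0\asymp\sigma_k+1/\omega.$$

Let $|y|_\circ$ be the distance from $y$ to the line spanned by $\mathbf 1$. We extend the inner maximum in (3) as follows:

$$r_\lambda(x,C)=\max_{x'\in X\setminus\{x\}}\frac{f(C(x'-x))-\lambda|C(x'-x)|_\circ}{\|x'-x\|_1},\qquad\Phi(\lambda,t)=\sum_{x\in X}\mathbf P\{r_\lambda(x,C)\le t\}.$$

Finally, put $H=\max_{x\in X}|C(x-z)|$. This function of $C$ is $R$-Lipschitz, has mean at most $k\omega$, and is unchanged when $C$ is multiplied on the left by an orthogonal matrix. An $R$-Lipschitz function of a standard normal vector satisfies $\mathbf Ee^{t(H-\mathbf EH)}\le e^{t^2R^2/2}$ [2, Theorem 5.5]. Hence

$$\mathbf Ee^{aH/\omega}\lesssim1\quad\text{for every constant }a.\tag{6}$$

The next lemma counts the solutions that are efficient with a margin.

**Lemma 2.** *Let $|\lambda|\le\lambda_0$ and $\mathcal R(C)=\{x\in X: r_\lambda(x,C)\le-1/\omega\}$. For every constant $a$,*

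$$\mathbf E\big[|\mathcal R(C)|\,e^{aH/\omega}\big]\lesssim\Lambda .$$

**Proof.** Let $x\in\mathcal R(C)$, $x'\in X\setminus\{x\}$ and $y=C(x-x')$. Then $A_iy+\lambda|y|_\circ\ge1/\omega$ for some $i$. Since $\lambda|y|_\circ\le\lambda_0|y_0|+|y|_\vartheta$, (5) gives $\kappa y_0+2|y|_\vartheta\ge1/\omega$ for some $\kappa\in[1/(2k^2),2]$. Thus

$$y_0+4k^2|y|_\vartheta\ge1/(2\omega).\tag{7}$$

Put $K=16k^2$. For $s\in\mathbf R^d$, let $\mathcal R_s(C)$ consist of those $x\in X$ for which

$$y_0+\sum_js_jy_j+K|y|_\vartheta\ge1/(4\omega)\quad\text{for all }y=C(x-x'),\ x'\in X\setminus\{x\}.\tag{8}$$

We show first that, for small $s$, these sets are on average at least as large as $\mathcal R(C)$.

Apply the Gram–Schmidt process to $u_0+\sum s_ju_j,\ u_1,\dots,u_d$, in this order. Let $Q_s$ be the orthogonal matrix that takes the resulting basis to $u_0,\dots,u_d$. Put $y^*=y_0+\sum s_jy_j$. The coordinates of $Q_sy$ are obtained from $(y^*,y_1,\dots,y_d)$ by a lower triangular matrix. This matrix depends only on $s$ and tends to the identity as $s\to0$.

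The numbers $\vartheta_j$ are bounded and nonincreasing. Hence there is a constant $s_*>0$ such that $\|s\|_\infty\le s_*$ implies

$$(Q_sy)_0+4k^2|Q_sy|_\vartheta\le\kappa'y^*+8k^2|y|_\vartheta$$

for some $\kappa'\in[\frac12,2]$, which may depend on the sign of $y^*$. Together with (7), this gives $\mathcal R(Q_sC)\subseteq\mathcal R_s(C)$. The matrices $Q_sC$ and $C$ have the same distribution and the same value of $H$, so

$$\mathbf E\big[|\mathcal R(C)|e^{aH/\omega}\big]\le\mathbf E\big[|\mathcal R_s(C)|e^{aH/\omega}\big].\tag{9}$$

Next we bound many of the sets $\mathcal R_s(C)$ at once. Let $\mathcal S$ consist of all $s$ with $s_j\in3K\vartheta_j\mathbf Z$ and $|s_j|\le s_*$. Then $|\mathcal S|\gtrsim\prod\vartheta_j^{-1}$. To each pair $(x,s)$ with $s\in\mathcal S$ and $x\in\mathcal R_s(C)$ assign the point of $\mathbf R^d$ with coordinates

$$\omega\vartheta_j\,(C(x-z))_j+s_j/\vartheta_j .$$

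The points assigned to two distinct pairs $(x,s)$ and $(x',s')$ differ by $v+b$, where

$$v_j=\omega\vartheta_j(C(x-x'))_j,\qquad b_j=(s_j-s_j')/\vartheta_j\in3K\mathbf Z.$$

If $x\ne x'$, adding (8) for the two pairs gives $v\cdot b+2K|v|\ge\frac12$. If $x=x'$, then $v=0$. So if $b=0$, we have $|v+b|\ge1/(4K)$. If $b\ne0$, we have

$$|v+b|^2\ge|v|^2-4K|v|+|b|^2\ge|b|^2-4K^2\ge5K^2.$$

The points are therefore separated by a positive constant. They lie in a box with half-sides $\omega\vartheta_jH+s_*/\vartheta_j$. Since $\vartheta_j\ge1/\omega$ and $\omega\gtrsim1$, comparison of volumes gives

$$\sum_{s\in\mathcal S}|\mathcal R_s(C)|\lesssim(1+H/\omega)^d\prod_j\omega^2\vartheta_j.$$

Average (9) over $\mathcal S$ and apply (6). The result is at most a constant times $\prod\omega^2\vartheta_j^2\asymp\Lambda$. □

**Lemma 3.** *If $|\lambda|\le\lambda_0$ and $|t|,|t'|\le1/\omega$, then*

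$$\Phi(\lambda,t)\lesssim\Lambda,\qquad|\Phi(\lambda,t)-\Phi(\lambda,t')|\lesssim\omega\Lambda|t-t'|.$$

**Proof.** Put $S_x=2\cdot\mathbf 1(x-z)^T$. By the definition of $z$, we have $S_x(x'-x)=-\|x'-x\|_1\mathbf 1$ for all $x'\in X$. Hence $r_\lambda(x,C+uS_x)=r_\lambda(x,C)-u$.

Take $u=t+1/\omega\in[0,2/\omega]$. The event $r_\lambda(x,C)\le t$ is then the event $x\in\mathcal R(C+uS_x)$. Translation of the Gaussian measure gives

$$\Phi(\lambda,t)=\mathbf E\sum_{x\in\mathcal R(C)}\exp\big(u\langle C,S_x\rangle-2kR^2u^2\big),$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We have $|\langle C,S_x\rangle|\le2\sqrt kH$ and $R\lesssim\omega$. So, for a constant $a$, each summand is at most $e^{aH/\omega}$, and its derivative in $u$ has absolute value $\lesssim\omega e^{aH/\omega}$. Both claims now follow from Lemma 2. □

Perturbations of the preferences are handled by rotations in place of translations.

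**Lemma 4.** *There is a constant $c_0\in(0,1)$ such that, for $0\le\lambda\le c_0\lambda_0$,*

$$\Phi(\lambda,0)-\Phi(-\lambda,0)\lesssim\Lambda\lambda/\lambda_0 .$$

**Proof.** The left-hand side is the expected size of the set

$$\mathcal K(C)=\{x\in X:\ r_\lambda(x,C)\le0<r_{-\lambda}(x,C)\}.$$

Each $x\in\mathcal K(C)$ has a witness, that is, a nonzero vector $y=C(x'-x)$ with $x'\in X$ and $f(y)\ge-\lambda|y|$. Fix a $\tau$-net of constant size in the unit sphere, where $\tau$ is a small constant. For $v$ in the net, let $\mathcal K_v(C)$ consist of those $x\in\mathcal K(C)$ that have a witness whose direction is within $\tau$ of $v$. It suffices to bound $\mathbf E|\mathcal K_v(C)|$.

Consider the group of rotations $O_\phi=\exp\big(\phi(\mathbf 1v^T-v\mathbf 1^T)\big)$. Let $y$ be such a witness, scaled to unit length. For $0\le\phi\le\tau$,

$$O_\phi y=(1-\phi\,\mathbf 1\cdot y)\,y+\phi\mathbf 1+O(\phi\tau).$$

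If $\tau$ is small enough, this gives $f(O_\phi y)\ge\phi/2-2\lambda$. Therefore $x\in\mathcal K_v(C)$ implies $r_\lambda(x,O_\phi C)>0$ for $6\lambda<\phi\le\tau$.

Put $\phi_0=c_0\lambda_0$ with $c_0\le\tau$. By the group property, for every $x$ and $C$ the set

$$I_x=\{\phi\in[0,\phi_0]:\ x\in\mathcal K_v(O_\phi C)\}$$

has diameter at most $6\lambda$.

Suppose that $\phi\in I_x$. For every $y=C(x'-x)$ with $x'\in X$,

$$f(y)\le f(O_\phi y)+2\sqrt k\,\phi|y|\le(1+2\sqrt k)\phi_0|y|.$$

Also $|y|\lesssim|y|_\circ+|f(y)|$, because $f(y+t\mathbf 1)=f(y)+t$. If $c_0$ is small enough, these two inequalities imply $f(y)\le\lambda_0|y|_\circ$. Thus $I_x\neq\emptyset$ implies $r_{\lambda_0}(x,C)\le0$.

By rotation invariance and Lemma 3,

$$\phi_0\,\mathbf E|\mathcal K_v(C)|=\mathbf E\int_0^{\phi_0}|\mathcal K_v(O_\phi C)|\,d\phi\le6\lambda\,\Phi(\lambda_0,0)\lesssim\lambda\Lambda.\qquad□$$

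**Proof of Theorem 1.** Put $\lambda=4k\eta$. We may assume that $3\varepsilon<1/\omega$ and $\lambda\le c_0\lambda_0$, since otherwise the right-hand side of (4) is at least a positive constant. In particular, $\eta\le1/(2k)$.

Let $\|D\|_\infty\le\varepsilon$ and $\|\Delta\|_\infty\le\eta$. Divide each row of $A+\Delta$ by its sum, which lies in $[\frac12,\frac32]$. This does not change the solution set. The resulting matrix $A'$ satisfies

$$(A_i'-A_i)\mathbf 1=0,\qquad\|A_i'-A_i\|_1\le\lambda,\qquad\|A_i'\|_1\le3.$$

Consequently, for $y=C(x'-x)$,

$$|A_i'(C+D)(x'-x)-A_iy|\le\lambda|y|_\circ+3\varepsilon\|x'-x\|_1 .$$

If $r_\lambda(x,C)>3\varepsilon$, then $x$ is inefficient in all these problems, including the unperturbed one. If $r_{-\lambda}(x,C)<-3\varepsilon$, then $x$ is efficient in all of them.

By Lemma 3, $\Phi$ is continuous in $t$. So the expected number of solutions satisfying neither condition equals $\Phi(\lambda,3\varepsilon)-\Phi(-\lambda,-3\varepsilon)$. By Lemmas 3 and 4 this is $\lesssim\omega\Lambda\varepsilon+\Lambda\lambda/\lambda_0$. Markov's inequality gives (4). □

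## 4 Attainability of the estimate

**Theorem 2.** *There is a constant $c$ with the following property. For all sufficiently large $n$ and every $B\in\Theta$ there is a set $X\subseteq\{0,1\}^n$ such that, with probability $1-o(1)$ uniformly in $B$:*

*(i) $\displaystyle\rho_B(C)\le\frac{\ln^cn}{n\Lambda_B(n)}$;*

*(ii) $P_B(C)\not\subseteq P_{A+\Delta}(C)$ for some $\Delta\ge0$ with $\displaystyle\|\Delta\|_\infty\le\frac{(\sigma_k+1/n)\ln^cn}{\Lambda_B(n)}$.*

Throughout this section $n$ is large and $\ell=\ln n$. The notation $F\preceq G$ means $F\le\ell^cG$ for a constant $c$. The abbreviation "w.h.p." means "with probability $1-o(1)$, uniformly in all parameters other than $k$". We now put

$$\vartheta_j=\theta_j+1/n,\qquad\Pi=\prod_{j=1}^dn\vartheta_j,$$

so that $\Pi^2\asymp\Lambda_B(n)$ and $1\le\Pi\lesssim n^d$. Let $\operatorname{top}(y)$ be the largest coordinate of $y$ in the standard basis.

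**Lemma 5.** *Let $m=\lceil\ell^2\rceil$, $\xi=n^{-2k}$ and $|y|\lesssim1$. Let $g_1,\dots,g_m$ be independent standard normal vectors in $\mathbf R^k$. Then w.h.p. the number of $s\in\{\pm\frac12\}^m$ with $|\sum s_jg_j-y|\le\xi$ is $\gtrsim2^m\xi^km^{-k/2}$.*

**Proof.** Let $\mu$ be the volume of the ball of radius $\xi$ multiplied by $(\pi m/2)^{-k/2}$. The count has mean $(1+o(1))2^m\mu$, which tends to infinity.

For $s'\ne\pm s$ put $q=4s\cdot s'/m$. The joint density of the two sums is at most $(\pi m/2)^{-k}(1-q^2)^{-k/2}$, and $1-q^2\ge2/m$. By Hoeffding's inequality, the fraction of pairs with $|q|>m^{-1/4}$ is at most $2e^{-\sqrt m/2}$. The second moment of the count is thus at most $(1+o(1))(2^m\mu)^2+2^{m+1}\mu$. Chebyshev's inequality completes the proof. □

**Proof of Theorem 2.** We construct about $\Pi^2$ disjoint subsets of the cube, called cells, each closed under domination. A random feasible set will meet some cell in just two nearly tied solutions. The case of small $\Pi$ is treated separately in Step 6.

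*Step 1. Directions.* Put $h=\ell^{16}/n$. Let $\mathcal W$ consist of the vectors $w=u_0+\sum s_ju_j$ with $s_j\in\ell h\mathbf Z$ and $|s_j|\le\theta_j/(4k^2)$. Then

$$\Pi\preceq|\mathcal W|\le n^k,\qquad|w-u_0|\le\tfrac14,\qquad|w\cdot y-y_0|\le|y|_\theta/(4k).$$

By (5), some entry of $Ay^\perp$ is at most $-|y|_\theta/(2k)$. So $f(y)\ge0$ implies $y_0\ge|y|_\theta/(2k)$, and hence

$$f(y)\ge0\ \Longrightarrow\ w\cdot y\ge y_0/2\ge|y|_\theta/(4k).\tag{10}$$

In particular, $w\cdot\mathbf 1\ge\frac12$. Applying (10) to $v-f(v)\mathbf 1$ shows that $f(v)\le0$ whenever $w\cdot v=0$.

Let $\mathcal A_w$ consist of the vectors $a$ with $w\cdot a=0$, $a_j\in(9kh/\theta_j)\mathbf Z$ and $|a_j|\le1$ for $j\ge1$. Here $a_j=0$ if $\theta_j=0$. Then $|\mathcal A_w|\succeq\Pi$.

*Step 2. Cells.* Fix $w\in\mathcal W$ and put

$$\gamma=\ell^3/n,\qquad\delta=\ell^6/n,\qquad M=2^{\lceil\ell^7\rceil}.$$

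Call $|w\cdot C^j|$ the *price* of index $j$. Using auxiliary randomness, mark each index independently with probability $\exp(-(w\cdot C^j)^2/(2\gamma^2))$. The number of marked indices is binomial with mean $\asymp\ell^3$, so w.h.p. it is at least $m$. Let $J$ consist of the first $m$ of them.

Standard Gaussian and binomial estimates show that w.h.p. the indices outside $J$ have these properties:

- all of them satisfy $|C^j|\le\ell$;
- at most $\ell^7$ have price at most $\delta$;
- at most $\ell^{17}$ have price at most $h$;
- at least $\lceil\ell^7\rceil$ have price at most $\ell^8/n$.

Condition on the marks and on the columns outside $J$, assuming these properties. The columns in $J$ are then independent, and standard normal with respect to the Euclidean norm

$$\|y\|_w=\big(|y|^2+(w\cdot y)^2/\gamma^2\big)^{1/2}.$$

Each has expected price at most $\gamma$. Therefore w.h.p.

$$\sum_{j\in J}|w\cdot C^j|\le\delta.\tag{11}$$

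Let $x^w_j=1$ if $w\cdot C^j>0$, and $x^w_j=0$ otherwise. For a 0-1 vector $\zeta$ indexed by the complement of $J$, put

$$F(\zeta)=\sum_{j\notin J}(\zeta_j-x_j^w)C^j.$$

The *cost* of $\zeta$ is $-w\cdot F(\zeta)$. It is the total price of the indices at which $\zeta$ differs from $x^w$. Let $b$ be the $M$-th smallest cost. The last property above gives $b\le2\ell^{15}/n$, so $b+2\delta\le h$.

At most $M(1+\ell^{17})$ vectors have cost at most $b+\delta$. Indeed, at most $M$ of them differ from $x^w$ only at indices of price at most $\delta$. In each of the others we can reset one index of price in $(\delta,h]$ and obtain a cost below $b$. Fewer than $M$ vectors have such a cost.

Every vector of cost at most $b$ satisfies $|F(\zeta)|\le\ell^{18}$ and $|w\cdot F(\zeta)|\le h$, so $\|F(\zeta)\|_w\preceq1$. By the pigeonhole principle there is a set $\mathcal Z$ of such vectors, with $|\mathcal Z|\succeq M$, whose image under $F$ has $\|\cdot\|_w$-diameter at most 1. Choose $\mathcal Z$ and an element $\zeta^0\in\mathcal Z$ using only the data on which we have conditioned.

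For $x\in\{0,1\}^n$, let $\zeta(x)$ be its part outside $J$, and put

$$Y(x)=F(\zeta(x))-F(\zeta^0)+\sum_{j\in J}(x_j-\tfrac12)C^j.$$

The difference $Y(x)-Cx$ does not depend on $x$. For $a\in\mathcal A_w$ define the cell

$$U=U(w,a)=\{x\in\{0,1\}^n:\ f(Y(x)-a)\ge0\}.$$

If $x\in U$ and $BCx'\ge BCx$, then $x'\in U$.

*Step 3. The cells are small and disjoint.* Assume (11), and let $x\in U$. By (10),

$$0\le w\cdot Y(x)\le b-\operatorname{cost}(\zeta(x))+\delta/2.$$

Using (10) once more, we obtain

$$\operatorname{cost}(\zeta(x))\le b+\delta,\qquad|Y(x)-a|_\theta\le4kh.\tag{12}$$

The second inequality shows that cells with the same $w$ are disjoint. The first shows that $x$ agrees with $x^w$ at every index of price above $h$.

Distinct $w,w'\in\mathcal W$ make an angle $\gtrsim\ell h$. Thus a given column satisfies $w\cdot C^j>h$ and $w'\cdot C^j<-h$ with probability at least $c\ell h-2h\ge h$, where $c>0$ is a constant. Except with probability $n^{2k}e^{-nh}=o(1)$, such a column exists for every pair $w,w'$. In that case cells with different directions are disjoint too.

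Under the conditioning of Step 2, $(Y(x)_1,\dots,Y(x)_d)$ is a normal vector. The covariance of a column in $J$ dominates the orthogonal projector onto $w^\perp$, and $|w-u_0|\le\frac14$. So all eigenvalues of the covariance of this vector are $\gtrsim m$, and every subvector has a bounded density. The second inequality in (12) therefore has probability

$$\lesssim\prod_j\min\{1,h/\theta_j\}\preceq1/\Pi.$$

Put $G=2^mM/\Pi$. The expected number of $x$ satisfying (12) is $\preceq G$. By Markov's inequality there is a constant $c_1$ such that, for each cell, w.h.p.

$$|U|\le1/p,\qquad\text{where }p=1/(\ell^{c_1}G)\le\tfrac12.\tag{13}$$

*Step 4. Near ties.* Suppose that $1/(n\Pi^2)\le\varepsilon\le1/(n\ell)$. Then $\xi=o(\varepsilon)$. For an ordered pair $x,x'\in U$ put $v=C(x'-x)$. Call the pair

- *positive* if $0<f(v)<\varepsilon$;
- *negative* if $-\varepsilon<f(v)<0$ and $\operatorname{top}(v)\ge1/(4\sqrt k\,n\vartheta_d)$.

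We claim that w.h.p. a given cell contains $\succeq n\varepsilon G^2$ pairs of each kind.

The box

$$\Gamma=\{y:\ |w\cdot y|\le1/n,\ \ |y_j|\le1/(n\vartheta_j)\text{ for }j\ge1\}$$

has volume $\asymp1/(n\Pi)$. By (5), $|f|\le2k/n$ on $\Gamma$.

Let $\Gamma'$ consist of those $v\in\Gamma\cap w^\perp$ with $\operatorname{top}(v)\ge1/(2\sqrt k\,n\vartheta_d)$. Half of $\Gamma\cap w^\perp$ satisfies $|v_d|\ge1/(2n\vartheta_d)$, and for such $v$ either $v$ or $-v$ lies in $\Gamma'$. Hence $\Gamma'$ has $d$-dimensional volume $\asymp1/\Pi$. Define

$$V_\pm=\{v+(\pm t-f(v))\mathbf 1:\ v\in\Gamma',\ \varepsilon/3\le t\le2\varepsilon/3\},$$

$$\Omega_\pm=\{(y,y'):\ y\in a+\Gamma+(4k/n)\mathbf 1,\ \ y'-y\in V_\pm\}.$$

Since $w\cdot\mathbf 1\asymp1$, the volume of $\Omega_\pm$ is $\asymp\varepsilon/(n\Pi^2)$. On $\Omega_\pm$ we have

$$\|y\|_w,\ \|y'\|_w\lesssim1,\qquad f(y-a),\ f(y'-a)\ge1/n,\qquad\pm f(y'-y)\in[\varepsilon/3,2\varepsilon/3].$$

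Moreover, $\operatorname{top}(y'-y)\ge1/(2\sqrt k\,n\vartheta_d)-\varepsilon$, because $f\le0$ on $\Gamma'$. Consequently, if $(y,y')\in\Omega_\pm$ and

$$\|Y(x)-y\|_w\le\xi,\qquad\|Y(x')-y'\|_w\le\xi,$$

then $x,x'\in U$ form a pair of the corresponding sign.

Let $\nu(y)$ be the number of $x$ with $\zeta(x)\in\mathcal Z$ and $\|Y(x)-y\|_w\le\xi$. Fix $y$ with $\|y\|_w\lesssim1$. For each $\zeta\in\mathcal Z$, Lemma 5 applies in the norm $\|\cdot\|_w$. By Markov's inequality, w.h.p. its conclusion holds for at least half of the $\zeta\in\mathcal Z$, and then $\nu(y)\succeq M2^m\xi^k$.

By Fubini's theorem and Markov's inequality, w.h.p. this bound holds for both $y$ and $y'$ on at least half of $\Omega_\pm$. Hence w.h.p.

$$\iint_{\Omega_\pm}\nu(y)\nu(y')\,dy\,dy'\succeq\frac{\varepsilon}{n\Pi^2}\,(M2^m\xi^k)^2.$$

A $\|\cdot\|_w$-ball of radius $\xi$ has volume $\asymp\gamma\xi^k$. One pair $(x,x')$ therefore contributes $\lesssim\gamma^2\xi^{2k}$ to the integral. The number of pairs is thus $\succeq\varepsilon G^2/(n\gamma^2)\succeq n\varepsilon G^2$, as claimed.

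*Step 5. The feasible set.* Call a cell *good* if the properties in Step 2, inequality (13) and the claim of Step 4 all hold. Each cell is good w.h.p. By Markov's inequality and Step 3, w.h.p. there are $\succeq\Pi^2$ pairwise disjoint good cells. Fix $C$ and the marks for which this is so.

Include each point of $\{0,1\}^n$ in $X$ with probability $p$, independently of all else. Note that $p$ does not depend on $C$ or on the marks. For a good cell $U$, the probability that $X\cap U$ consists exactly of one positive pair is

$$\succeq n\varepsilon G^2p^2(1-p)^{1/p}\succeq n\varepsilon.$$

The same holds for negative pairs. Different good cells give independent events. So both kinds occur except with probability at most $2\exp(-n\varepsilon\Pi^2/\ell^{c_2})$, where the constant $c_2$ does not depend on $\varepsilon$.

Suppose that $\Pi^2\ge\ell^{c_2+2}$. Then $\varepsilon=\ell^{c_2+1}/(n\Pi^2)$ is admissible in Step 4, and both kinds occur w.h.p.

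If $X\cap U$ is a positive pair $(x,x')$, then $\pi_B(x,C)=\{x'\}$. Formula (3) gives $\rho_B(C)<\varepsilon$, which is (i).

If $X\cap U$ is a negative pair $(x,x')$, then $x\in P_B(C)$. Let $\Delta$ have a single nonzero column, at the position of the largest standard coordinate of $v=C(x'-x)$, with all entries equal to $4\sqrt k\,n\vartheta_d\varepsilon$. Every entry of $(A+\Delta)v$ is at least $f(v)+\varepsilon>0$, so $x\notin P_{A+\Delta}(C)$. Since $\|\Delta\|_\infty\preceq\vartheta_d/\Pi^2$, this is (ii).

As $X$ and $C$ are independent, averaging yields a fixed $X$ for which (i) and (ii) hold w.h.p.

*Step 6. The case $\Pi^2<\ell^{c_2+2}$.* Take $X=\{0,1\}^n$ and put $\mu=\ell\vartheta_1$. Then $\ell/n\le\mu\preceq1/n$. It suffices to prove (i) and (ii) with bounds $\lesssim\mu$.

For either sign, a given column $y$ of $C$ satisfies

$$\pm y_0\in[\mu,2\mu],\qquad|y^\perp|\le2,\qquad\operatorname{top}(y)\ge1/(2\sqrt k)$$

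with probability $\gtrsim\mu$. So w.h.p. there are columns of both signs. By (5), such a column has $0<\pm A_iy\le3\mu$ for all $i$.

Let $C^j$ be a column of positive sign. Obtain $x$ from a maximizer of $u_0\cdot Cx$ by changing its $j$-th coordinate from 1 to 0. Then $x\notin P_B(C)$, and $(C(x'-x))_0\le2\mu$ for all $x'$. Averaging (5) over $i$ gives $f(C(x'-x))\le2\mu$. Hence $\rho_B(C)\le2\mu$ by (3).

Let $C^j$ be a column of negative sign. Then all $B$-efficient solutions have $x_j=0$. Add $7\sqrt k\,\mu$ to every entry of the column of $A$ that corresponds to $\operatorname{top}(C^j)$. This makes $(A+\Delta)C^j>0$, so all solutions in $P_{A+\Delta}(C)$ have $x_j=1$. This proves (ii). □

## 5 Conclusion

For fixed $k$ and independent standard normal coefficients, Theorems 1 and 2 make explicit the dependence of stability on preferences that is implicit in (3). Let $\rho^*(n,B)$ be the least median of $\rho_B(C)$ over all feasible sets. The two theorems give the following.

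**Proposition 1** *For all sufficiently large $n$ and all $B\in\Theta$,*

$$\frac1{n\Lambda_B(n)}\lesssim\rho^*(n,B)\le\frac{\ln^cn}{n\Lambda_B(n)}.$$

If all trade-offs have the same bound $\alpha\ge1$, then $\sigma_2=\dots=\sigma_k=(\alpha-1)/(\alpha+k-1)$. Up to logarithmic factors, $\rho^*$ is then

$$\frac1n\Big(1+n\,\frac{\alpha-1}{\alpha+k-1}\Big)^{-2(k-1)}.$$

Thus a fixed bound $\alpha>1$ gives the same exponent as no bound at all. For $\alpha=1+n^{-t}$ with $0\le t\le1$, the radius is $n^{-1-2(k-1)(1-t)+o(1)}$. For $\alpha-1\lesssim1/n$, the problem is as stable as a scalar one. The regularization by small positive $\beta_{ij}$ proposed in [12] keeps all $\sigma_i\asymp1$, and so leaves the exponent unchanged.

Three limitations remain. The estimates are probabilistic, and for an individual matrix $C$ one still needs (3). Lemmas 2 and 4 use rotation invariance, so they do not cover coefficients with nonzero means. Finally, Theorem 2 concerns the least stable feasible sets, and we have not determined the logarithmic factor.
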